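\documentclass[12pt,twoside]{article}
\usepackage{amsmath,amssymb}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\def\qed{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par\medskip}
\newenvironment{proof}[1][Proof]{\paradot{#1}}{\qed}
\def\E{{\bf E}}
\def\X{{\cal X}}
\def\C{{\cal C}}
\def\eps{\varepsilon}
\def\one{{\bf 1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{\bf On Sums of Predictors for Arbitrary\\ and Stationary Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Bayesian sum of predictors dominates its summands, but it may fail to
predict measures that they predict. We show that every countable sum can be
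repaired by one more summand, of arbitrarily small weight. The repaired sum
predicts, at every step or on average, whatever some summand predicts in that
sense. It also estimates the probability of the next letter given the
infinite past, almost surely, for every stationary measure. So a single
measure can be universal both in Solomonoff's sense and in Ornstein's.
Moreover, under every stationary measure the expected number of
$\eps$-jumps of the estimate is at most $C/\eps^2$, with $C$ independent of
the measure. This is a distribution-free form of Ornstein's theorem, and the
order $\eps^{-2}$ is optimal. Finally, for eight criteria of prediction
considered by Ryabko and Hutter, we determine whether unions of predictable
classes are predictable. For five of them all countable unions are. For the
other three, adding the i.i.d.\ measures to a predictable class can make
prediction impossible.
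\end{abstract}

\tableofcontents

\section{Introduction}

There are two classical notions of a universal predictor for sequences over a
finite alphabet. The first rests on dominance. The mixture $\xi$ of
Solomonoff and of Zvonkin and Levin \cite{Sol78,ZL70} is a weighted sum of all
lower semicomputable semimeasures. On every sequence, its logarithmic loss
exceeds that of a given computable predictor by at most a constant.

The second rests on stationarity. Cover \cite{Cov75} asked whether
$\mu(x_0=b\,|\,x_{-1},x_{-2},\dots)$ can be estimated from the last $n$
letters, with almost sure convergence for every stationary ergodic $\mu$.
Ornstein \cite{Orn78} showed that it can; see \cite{Alg92,MYG96} for general
alphabets. Used forwards in time, such an estimator has expected error
tending to zero, with no averaging over time. No forward predictor has error
tending to zero almost surely for all these measures \cite{Bai76,Rya88}.

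One would like to have both kinds of universality at once, and the obvious
attempt is to add the two predictors. Ryabko and Hutter \cite{RH06} studied
what happens to a predictor when another measure is added to it. Prediction
in expected average KL divergence survives. Prediction at every step does
not, and neither does prediction in average absolute distance. They were led
to this by the problem of how far a predictable class can be enlarged, and
they asked in particular what $\xi$ does on stationary measures. Their
examples concern the plain sum, and leave the following questions unanswered.

\paradot{Motivating questions}
If each of several classes of measures has a predictor, does their union have
one? Can it be a Bayesian sum that contains the given predictors? Can a sum
that contains an arbitrary measure, such as $\xi$, be consistent for all
stationary measures without averaging over time?

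\paradot{Results}
Given measures $\rho_i$ and weights $w_i$ with $\sum_iw_i=1-\delta<1$, we
construct a measure $\alpha$ for which
\[
  \rho=\sum_i w_i\rho_i+\delta\alpha
\]
inherits prediction in absolute distance, and in all the average senses, from
each $\rho_i$. The same $\rho$ solves Cover's problem
(Theorem~\ref{th:main}).

The solution is quantitative. No convergence rate holds uniformly over
stationary measures, because a periodic sequence with a random phase can look
like a fair coin through any window of prescribed length. But the number
$N_\eps$ of times that the estimate moves by $\eps$, as more of the past is
revealed, satisfies
\[
  \E_\mu\sup_{\eps>0}\eps^2N_\eps\le C\qquad\text{for every stationary }\mu .
\]
Jump inequalities of this type hold for bounded martingales \cite{Lep76,PX88},
and hence for the true conditional probabilities. Here one holds for an
estimator that does not know $\mu$. It comes from an inequality valid for every
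individual word. No consistent estimator improves on the order $\eps^{-2}$
(Proposition~\ref{th:lower}).

The three criteria that $\rho$ does not inherit cannot be inherited by any
construction (Propositions~\ref{th:mean} and~\ref{th:kl}).

\paradot{Related work}
Summation and dominance are treated further in the monograph \cite{Rya20}.
For stationary measures, dominance arguments give convergence of time averages
\cite{Rya88,DS22}. Estimators that need no averaging have usually been built
from recurrence times or frequency counts; see the survey \cite{MW07}. The
closest to our combination of properties is that of Morvai and Weiss
\cite{MW05}, which converges in probability for all stationary ergodic measures
and almost surely on a subclass. It comes with no dominance guarantee.
Distribution-free fluctuation bounds are known for the ergodic theorem
\cite{Bis67,KW99} and for the Shannon--McMillan--Breiman theorem \cite{Hoc09}.
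We know of none for Cover's problem.

Several of our tools are borrowed. Choosing a forecast as a fixed point
against a family of bettors goes back to Levin \cite{Lev76} and is the basis of
defensive forecasting \cite{VTS05,CKZV10}. Kosoy \cite{Kos17} used it to learn
countably many convex models at once. Part~(i) of Theorem~\ref{th:main}, taken
alone, is close to her result. Buying low and selling high is Doob's
upcrossing argument; it is used to control the variation of prices in
\cite{Vov11} and to force their convergence in \cite{GBC16}. The new step is
to let a bettor trade between forecasts of the \emph{same} letter made from
contexts of \emph{different lengths}, and then to count his gains in two ways.

\paradot{Contents}
Section~\ref{sec:def} fixes notation. Section~\ref{sec:sum} states the main
theorem, constructs $\rho$, and proves the parts about arbitrary measures.
Section~\ref{sec:stat} proves the parts about stationary measures and the lower
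bound. Section~\ref{sec:neg} contains the negative results, and
Section~\ref{sec:misc} treats general alphabets and computability.

\section{Notation and Definitions}\label{sec:def}

The alphabet $\X$ is finite, with $|\X|\ge2$. We write $\cal P$ for the simplex
of distributions on $\X$, $U$ for the uniform distribution, and $e_b$ for the
point mass at $b$. The word $x_s\dots x_t$ is denoted by $x_{s:t}$, and is
empty if $t<s$; also $x_{<n}=x_{1:n-1}$. Logarithms are natural. A measure is a
probability measure on $\X^\infty$ together with conditional distributions
$\rho(\cdot|x)\in\cal P$ for all words $x$, chosen arbitrarily where
$\rho(x)=0$. The data come from $\mu$, and $\E$ is expectation under $\mu$.
Following \cite{RH06}, put
\[
  a_n(\mu,\rho)=\sum_{b\in\X}|\mu(b|x_{<n})-\rho(b|x_{<n})|,\qquad
  d_n(\mu,\rho)=\KL\bigl(\mu(\cdot|x_{<n})\,\|\,\rho(\cdot|x_{<n})\bigr),
\]
and let $\bar a_n$ and $\bar d_n$ be the averages of the first $n$ terms.

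\begin{definition}[Criteria of prediction]
The measure $\rho$ predicts $\mu$ in the sense $(a)$, $(d)$, $(\bar a)$ or
$(\bar d)$ if the corresponding sequence tends to $0$ $\mu$-a.s. It predicts
$\mu$ in the sense $(\E a)$, $(\E d)$, $(\E\bar a)$ or $(\E\bar d)$ if the
expectations tend to $0$. A class is predictable in a given sense if one
measure predicts all its members in that sense.
\end{definition}

By Pinsker's inequality, each criterion with $d$ implies its counterpart
with $a$.

\begin{definition}[Jumps]
For a finite or infinite sequence $p=(p_0,p_1,\dots)$ in $[0,1]$, let
$N_\eps(p)$ be the supremum of the $k$ for which there are indices
$m_1<n_1\le m_2<n_2\le\dots\le m_k<n_k$ with $|p_{n_j}-p_{m_j}|\ge\eps$ for all
$j$. Put
\[
  \osc(p)=\sup_{\eps>0}\eps^2N_\eps(p).
\]
\end{definition}

If $\osc(p)<\infty$ then $p$ converges. Also, $\osc(p)$ is the increasing limit
of $\osc(p_0,\dots,p_n)$.

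We extend a stationary measure $\mu$ to two-sided sequences and write
\[
  P_n=\rho(\cdot|x_{-n:-1}),\qquad M_n=\mu(x_0=\cdot\,|x_{-n:-1}).
\]
In $P_n$ the word $x_{-n:-1}$ is given to $\rho$ as the beginning of a sequence.
By martingale convergence, $M_n$ tends a.s.\ to
$M_\infty=\mu(x_0=\cdot\,|x_{-1},x_{-2},\dots)$. We shall often use
\begin{equation}\label{eq:log}
  \log(1+z)\ge z-z^2\qquad(|z|\le\tfrac12).
\end{equation}

\section{Repairing a Sum with One More Summand}\label{sec:sum}

If $\mu$ is absolutely continuous with respect to $\rho$, then every sum that
contains $\rho$ predicts $\mu$ in the sense $(a)$, by the theorem of Blackwell
and Dubins \cite{BD62}. The idea of the example in \cite[Section~4]{RH06} shows
that this is the only case in which every sum is safe.

\begin{proposition}[\boldmath $\E a\not\to0$ for plain sums]\label{th:plain}
If $\mu$ is not absolutely continuous with respect to $\rho$, then there is a
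measure $\chi$ such that $\frac12(\rho+\chi)$ does not predict $\mu$ in the
sense $(\E a)$, nor therefore in the sense $(a)$.
\end{proposition}

\begin{proof}
The ratio $\rho(x_{<n})/\mu(x_{<n})$ tends to $0$ with some $\mu$-probability
$\gamma>0$. Choose $n_1<n_2<\dots$ so that at $n=n_k$ it is at most $2^{-k}/9$
with probability at least $\gamma/2$. Let $\chi$ have the conditional
distributions of $\mu$, except that at the steps $n_k$ it uses
$\frac12(\mu(\cdot|x)+e_b)$, where $b$ is a least likely letter under
$\mu(\cdot|x)$. Then $\chi(x_{<n_k})\ge2^{-k}\mu(x_{<n_k})$. So with
probability at least $\gamma/2$ the posterior weight of $\chi$ at step $n_k$ is
at least $0.9$. The sum then overestimates $\mu(b|x)\le\frac12$ by at least
$0.45-0.55\,\mu(b|x)\ge0.175$.
\end{proof}

Only countably many Bernoulli measures are absolutely continuous with respect
to a given $\rho$. Thus even for biased coins no predictor is protected against
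all additions. The protection has to depend on what is added, and then it is
always available.

\begin{theorem}[The repaired sum]\label{th:main}
Let $\rho_1,\rho_2,\dots$ be finitely or countably many measures, and let
$w_i>0$ satisfy $\delta:=1-\sum_iw_i>0$. There is a measure $\alpha$ such that
$\rho=\sum_iw_i\rho_i+\delta\alpha$ has the following properties, with
$C=2^{10}\bigl(1+\log(4|\X|/\delta)\bigr)$.
\begin{itemize}
\item[(i)] For every $\mu$, if some $\rho_i$ predicts $\mu$ in the sense $(a)$,
then so does $\rho$.
\item[(ii)] For every $\mu$, if some $\rho_i$ predicts $\mu$ in the sense
$(\bar a)$, then $\rho$ predicts $\mu$ in the sense $(\bar d)$. The same holds
with $(\E\bar a)$ and $(\E\bar d)$.
\item[(iii)] For every word $x_{1:N}$ and every letter $b$,
\[
  \frac1N\sum_{s=1}^N
  \osc\Bigl(\bigl(\rho(b|x_{s-n:s-1})\bigr)_{0\le n<s}\Bigr)\le C .
\]
\item[(iv)] For every stationary $\mu$ and every letter $b$,
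\[
  \E\osc\bigl((P_n(b))_{n\ge0}\bigr)\le C .
\]
Moreover $P_n\to M_\infty$ and $\KL(M_n\|P_n)\to0$ $\mu$-a.s., and $\rho$
predicts $\mu$ in the sense $(\E d)$.
\end{itemize}
\end{theorem}

\begin{corollary}[Both kinds of universality]\label{th:both}
Let $0<\eta<1$, and let $\C_1,\C_2,\dots$ be classes predictable in the sense
$(a)$. There is a measure $\rho\ge(1-\eta)\xi$ which predicts all members of
$\bigcup_i\C_i$ in the sense $(a)$, and satisfies (iv) with a constant depending
only on $\eta$ and $|\X|$.
\end{corollary}

\begin{proof}
The semimeasure $\xi$ lies below a measure, obtained by passing the missing
mass at each word to its extensions. Give this measure the weight $1-\eta$, and
give the predictors of the classes a total weight $\eta/2$.
\end{proof}

The construction uses the following notion.

\begin{definition}[Traders]
A trader is a rule that assigns to each word $x$ a continuous map
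$q_x:{\cal P}\to\cal P$. The map may depend on the forecasts $\rho(\cdot|y)$ for
words $y$ shorter than $x$. For a measure $\rho$ positive on all words, the
trader's capital $K$ equals $1$ on the empty word, and
\[
  K(xc)=K(x)\,\frac{q_x(p)(c)}{p(c)},\qquad\text{where }p=\rho(\cdot|x).
\]
\end{definition}

We call $q_x(p)$ the trader's answer to $p$. Note that $x\mapsto K(x)\rho(x)$ is
a measure. A trader \emph{follows} a measure $\nu$ if his answer is always
$\nu(\cdot|x)$; then $K=\nu/\rho$. He \emph{stakes} $s\in[-\frac12,\frac12]$ on
the letter $b$ if his answer is
$c\mapsto p(c)\bigl(1+s(\one_{c=b}-p(b))\bigr)$, which is a distribution.

The next lemma is a form of the fixed point argument of
\cite{Lev76,VTS05}.

\begin{lemma}[Market]\label{th:market}
Suppose countably many traders have weights $v_j>0$ with sum $1$, and one of
them follows the uniform i.i.d.\ measure. Then there is a measure $\rho$,
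positive on all words, with $\sum_jv_jK_j(x)=1$ for all $x$. In particular
\begin{equation}\label{eq:cap}
  K_j(x)\le1/v_j\qquad\text{for all $j$ and $x$.}
\end{equation}
\end{lemma}

\begin{proof}
We use induction on the length of $x$. Suppose that the forecasts at shorter
words are defined and that the identity holds at $x$. The map
$F(p)=\sum_jv_jK_j(x)q_{j,x}(p)$ takes $\cal P$ into itself. It is continuous,
because the series converges uniformly. Let $\rho(\cdot|x)$ be a fixed point $p$,
which exists by Brouwer's theorem. The uniform trader has positive capital, so
all coordinates of $p$ are positive. Finally,
$\sum_jv_jK_j(xc)=F(p)(c)/p(c)=1$.
\end{proof}

\paradot{The construction}
Apply Lemma~\ref{th:market} to the following traders.
\begin{itemize}
\item[(T0)] For each $i$, a trader of weight $w_i$ who follows $\rho_i$.
\item[(T1)] For each $i$ and $k\ge2$, a trader who follows the measure
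$\rho_{ik}$ given by
$\rho_{ik}(\cdot|x)=(1-\frac1k)\rho_i(\cdot|x)+\frac1kU$. Also, a follower of
each Markov measure of any order $k\ge0$ that has positive rational transition
probabilities and is uniform on the first $k$ letters.
\item[(T2)] For each $n\ge1$, a trader of weight proportional to $n^{-2}$ who
answers $U$ at step $n$ and answers $p$ at all other steps.
\item[(T3)] For each $i$, each letter $b$ and each rational $\eps\in(0,1)$, a
trader who stakes on $b$ the amount
\[
  \tfrac14\sign(z)\min\{\eps,(|z|-\eps)^+\},\qquad
  \text{where }z=\rho_i(b|x)-p(b).
\]
\item[(T4)] For each letter $b$, two traders of weight $v=\delta/(4|\X|)$ each.
They are defined in Section~\ref{sec:stat}.
\end{itemize}
The traders (T1)--(T3) receive positive weights with total $\delta/2$. Since
$\rho=\sum_jv_jK_j\rho$, the measure $\rho$ has the required form, with
$\delta\alpha$ equal to the part of this sum contributed by (T1)--(T4).

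\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Let $\rho_i$ predict $\mu$ in the sense $(a)$, and fix $b$ and $\eps$. Denote by
$m_n$, $r_n$, $p_n$ the conditional probabilities of $x_n=b$ under $\mu$,
$\rho_i$, $\rho$. Let $y_n=\one_{x_n=b}$, and let $s_n$ be the stake of the
corresponding trader (T3). By (\ref{eq:log}),
\[
  \log K(x_{1:N})\ge\sum_{n\le N}s_n(y_n-m_n)
     +\sum_{n\le N}\bigl(s_n(m_n-p_n)-s_n^2\bigr).
\]
Almost surely $|m_n-r_n|\le\eps/2$ for all large $n$. For such $n$, if $s_n\ne0$
then $m_n-p_n$ has the sign of $s_n$ and absolute value at least $\eps/2$. Since
$|s_n|\le\eps/4$, the $n$th term of the second sum is at least $\eps|s_n|/4$.

The first sum is a martingale whose increments have conditional variance at
most $|s_n|$. By the martingale law of large numbers, it is a.s.\
$o(\sum_{n\le N}|s_n|)$ on the event $\sum_n|s_n|=\infty$. On that event the
capital would tend to infinity, contrary to (\ref{eq:cap}). So
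$\sum_n|s_n|<\infty$ a.s., and $|r_n-p_n|\ge2\eps$ occurs only finitely often.
As $b$ and $\eps$ are arbitrary, $a_n(\mu,\rho)\to0$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
By (\ref{eq:cap}) for the traders (T2), there is $c>0$ with
$\rho(b|x_{<n})\ge c/n^2$ for all $n$, $b$ and $x_{<n}$. A bound of this form
also holds for each $\rho_{ik}$. For any $\nu$ with such a bound, the variable
$\log\frac{\mu(x_n|x_{<n})}{\nu(x_n|x_{<n})}$ has conditional mean
$d_n(\mu,\nu)$ and second moment $O(1+\log^2n)$. The martingale law of large
numbers gives
\[
  \frac1n\log\frac{\mu(x_{1:n})}{\nu(x_{1:n})}-\bar d_n(\mu,\nu)\to0
  \quad\mu\text{-a.s.},
\]
and this difference has expectation $0$. By (T1), $\rho$ is at least a constant
multiple of $\rho_{ik}$. Hence
$\bar d_n(\mu,\rho)\le\bar d_n(\mu,\rho_{ik})+o(1)$, both a.s.\ and in
expectation.

For $m,r\in\cal P$ put $m'=(1-\frac1k)m+\frac1kU$, and define $r'$ likewise. Then
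\[
  \KL(m\|r')=\sum_bm(b)\log\frac{m(b)}{m'(b)}+\sum_bm(b)\log\frac{m'(b)}{r'(b)}
  \le\log\frac k{k-1}+k|\X|\,\|m-r\|_1 .
\]
So $\bar d_n(\mu,\rho_{ik})\le\log\frac k{k-1}+k|\X|\,\bar a_n(\mu,\rho_i)$. Let
first $n$ and then $k$ tend to infinity.
\end{proof}

\section{Stationary Measures}\label{sec:stat}

Think of $p_0,p_1,\dots$ as successive prices of a single ticket that will pay
$y$. The first lemma turns oscillation of the prices into logarithmic gain,
whatever $y$ is. The approximating sequences $z^k$ in its proof are familiar
from the theory of truncated variation \cite{Loc13}. We need one strategy for
all $\eps$ at once, with each stake bounded by a multiple of the last change
in price.

\begin{lemma}[Gain from jumps]\label{th:jump}
There are continuous functions $s_n=s_n(p_0,\dots,p_n)$ on $[0,1]^{n+1}$, with
$s_0=0$ and $|s_n|\le\frac1{16}$, such that for all $N$ and all
$y,p_0,\dots,p_N\in[0,1]$,
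\[
  \sum_{n=0}^N\log\bigl(1+s_n(y-p_n)\bigr)\ge2^{-10}\osc(p_0,\dots,p_N)-1 .
\]
\end{lemma}

\begin{proof}
Put $\Delta_n=p_n-p_{n-1}$ and $Q=\sum_n\Delta_n^2$. Sums over $n$ run from $1$
to $N$. For $k\ge1$ let $\eps_k=2^{-k}$.

\emph{One scale.} Let $u^k_0=0$, and let $u^k_n$ be the point of
$[-\eps_k,\eps_k]$ nearest to $u^k_{n-1}+\Delta_n$. Put
\[
  z^k_n=p_n-u^k_n,\qquad I^k_n=\sum_{j=1}^nu^k_{j-1}\Delta_j,\qquad
  J=\sup_k\ \eps_k\sum_n|z^k_n-z^k_{n-1}| .
\]
Given $\eps\le1$, choose $k$ with $\eps/8<\eps_k\le\eps/4$. Across each
$\eps$-jump of $p$, the sequence $z^k$ moves by at least $\eps/2$. Therefore
\begin{equation}\label{eq:J}
  \osc(p_0,\dots,p_N)\le16J .
\end{equation}
We have $u^k_{n-1}+\Delta_n=u^k_n+(z^k_n-z^k_{n-1})$. If the last bracket is not
zero, then $u^k_n$ has the same sign and absolute value $\eps_k$. So
$(u^k_{n-1}+\Delta_n)^2\ge(u^k_n)^2+2\eps_k|z^k_n-z^k_{n-1}|$. Summing over $n$
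gives
\begin{equation}\label{eq:I}
  J\le\sup_kI^k_N+Q/2 .
\end{equation}

\emph{Adjacent scales.} Put $h^k_n=u^k_n-u^{k+1}_n$. The number $u^k_n$ is the
median of $-\eps_k$, $u^k_{n-1}+\Delta_n$ and $\eps_k$, and the median is
1-Lipschitz in the maximum norm. By induction on $n$,
\[
  |h^k_n|\le\eps_k-\eps_{k+1}\le\eps_k .
\]
Hence both $\eps_k-u^k_n$ and $\eps_k+u^k_n$ are nonincreasing in $k$. If
$\Delta_n\ge0$, then $u^k_n-u^k_{n-1}=\min\{\Delta_n,\eps_k-u^k_{n-1}\}$ lies in
$[0,\Delta_n]$ and is nonincreasing in $k$. The case $\Delta_n\le0$ is symmetric.
In both cases the following sum telescopes, and
\begin{equation}\label{eq:nest}
  \sum_k|h^k_n-h^k_{n-1}|\le|\Delta_n| .
\end{equation}

\emph{All scales.} Let $D^k_n=I^k_n-I^{k+1}_n$, so that
$D^k_n-D^k_{n-1}=h^k_{n-1}\Delta_n$. Define
\[
  f_k(t)=\tfrac12\Bigl(t+\sqrt{t^2+\eps_k^2}\Bigr),\qquad
  G_n=\sum_kf_k'(D^k_n)\,h^k_n .
\]
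Here $f_k(t)\ge t^+$, $f_k(0)=\eps_k/2$, $0\le f_k'\le1$ and
$0\le f_k''\le1/(2\eps_k)$. The series for $G_n$ converges uniformly, so $G_n$ is
continuous in $p_0,\dots,p_n$. Also $G_0=0$ and $|G_n|\le1$. By (\ref{eq:nest}),
\[
  |G_n-G_{n-1}|\le|\Delta_n|+\sum_k\eps_k\cdot\frac{\eps_k|\Delta_n|}{2\eps_k}
  =\tfrac32|\Delta_n| .
\]
Since $I^k_N\to0$ as $k\to\infty$, we have $I^k_N=\sum_{j\ge k}D^j_N$. Taylor's
formula now gives
\[
  \sup_kI^k_N\le\sum_kf_k(D^k_N)\le\tfrac12+\sum_nG_{n-1}\Delta_n+Q/4 .
\]
Furthermore $Q=(p_N-p_0)^2-2\sum_n(p_{n-1}-p_0)\Delta_n$. Put
$H_n=G_n-2(p_n-p_0)$. Together with (\ref{eq:I}), these relations yield
\[
  J+Q/4\le\tfrac12+\sum_nG_{n-1}\Delta_n+Q\le\tfrac32+\sum_nH_{n-1}\Delta_n .
\]

\emph{The stakes.} We have $H_0=0$, $|H_n|\le3$ and
$|H_n-H_{n-1}|\le4|\Delta_n|$. Summation by parts gives
\[
  \sum_n(H_n-H_{n-1})(y-p_n)=H_N(y-p_N)+\sum_nH_{n-1}\Delta_n
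  \ge J+Q/4-\tfrac92 .
\]
Take $s_n=(H_n-H_{n-1})/64$. Then $|s_n|\le|\Delta_n|/16$, so
$\sum_ns_n^2\le Q/256$. By (\ref{eq:log}), the sum of logarithms is at least
\[
  \tfrac1{64}\bigl(J+Q/4-\tfrac92\bigr)-Q/256\ge J/64-1 .
\]
It remains to use (\ref{eq:J}).
\end{proof}

The second lemma yields a gain when a ticket that pays was at some time very
cheap.

\begin{lemma}[Gain from low prices]\label{th:low}
Put $r_{-1}=1$, $r_n=\min(p_0,\dots,p_n)$ and
$\lambda_n=\frac12(\sqrt{r_{n-1}}-\sqrt{r_n})$. For $p_0,\dots,p_N\in(0,1]$ and
$y\in\{0,1\}$,
\[
  \sum_{n=0}^N\log\Bigl(1-\lambda_n+\frac{\lambda_ny}{p_n}\Bigr)
  \ge\frac y4\log\frac1{r_N}-1 .
\]
\end{lemma}

\begin{proof}
The argument of the $n$th logarithm is at least
$(1-\lambda_n)(1+\lambda_ny/p_n)$, and
$\prod_n(1-\lambda_n)\ge1-\sum_n\lambda_n\ge\frac12$. If $\lambda_n>0$, then
$p_n=r_n\le\sqrt{r_n}$. So for every $n$,
\[
  1+\lambda_n/p_n\ge\tfrac12\bigl(1+\sqrt{r_{n-1}/r_n}\bigr)
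  \ge(r_{n-1}/r_n)^{1/4} .
\]
Multiply these inequalities.
\end{proof}

\paradot{The traders (T4)}
Fix a letter $b$, and let $x$ be a word of length $n$. For $j<n$, let $p_j$ be
the probability that $\rho$ gives to $b$ after the word formed by the \emph{last}
$j$ letters of $x$. These words are shorter than $x$, so a trader may use the
numbers $p_j$. For the current forecast $p\in\cal P$ put $p_n=p(b)$. The first
trader stakes $s_n(p_0,\dots,p_n)$ on $b$. The second answers
$(1-\lambda_n)p+\lambda_ne_b$. Both answers are continuous in $p$ on all of
$\cal P$. This completes the definition of $\rho$.

\begin{proof}[Proof of Theorem~\ref{th:main}(iii)]
Consider one of the traders (T4), and write $g(x,c)=\log(K(xc)/K(x))$. Apply
(\ref{eq:cap}) to every suffix of $x_{1:N}$, add the inequalities, and exchange
the order of summation:
\begin{equation}\label{eq:count}
\begin{aligned}
  N\log\frac1v\ \ge\ \sum_{t=1}^N\log K(x_{t:N})
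  &=\sum_{t=1}^N\sum_{s=t}^Ng(x_{t:s-1},x_s)\\
  &=\sum_{s=1}^N\sum_{n=0}^{s-1}g(x_{s-n:s-1},x_s).
\end{aligned}
\end{equation}
In the last inner sum all bets concern the same letter $x_s$, and each context
is a suffix of the next. For the first trader this sum is therefore the one in
Lemma~\ref{th:jump}, with $p_n=\rho(b|x_{s-n:s-1})$ and $y=\one_{x_s=b}$. So the
average in (iii) is at most $2^{10}(1+\log\frac1v)=C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(iv)]
By stationarity, the $s$th term in (iii) has the distribution of
$\osc(P_0(b),\dots,P_{s-1}(b))$. Take expectations and let $N\to\infty$.
Monotone convergence gives the bound in (iv). In particular $P_n$ converges
a.s.\ to some $P_\infty$, which is a function of the past.

Apply the same argument to (\ref{eq:count}) for the second trader, with
Lemma~\ref{th:low} in place of Lemma~\ref{th:jump}, and sum over $b$. This gives
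\begin{equation}\label{eq:max}
  \E\sup_n\log\frac1{P_n(x_0)}\le4|\X|\Bigl(1+\log\frac1v\Bigr)<\infty .
\end{equation}
By dominated convergence, $L_n=-\E\log P_n(x_0)$ tends to
$L=-\E\log P_\infty(x_0)$.

We next identify the limit. Let $\nu$ be a Markov measure of order $k$ from
(T1). Since $\rho$ is at least a constant multiple of $\nu$,
\[
  L=\lim_n\frac1n\sum_{j<n}L_j=\lim_n\frac1n\E\log\frac1{\rho(x_{1:n})}
  \le-\E\log\nu(x_0|x_{-k:-1}) .
\]
The infimum of the right side over $k$ and $\nu$ is the entropy rate
$h=-\E\log M_\infty(x_0)$. Hence $\E\KL(M_\infty\|P_\infty)=L-h\le0$. It follows
that $P_\infty=M_\infty$ a.s.\ and $L=h$.

Finally, with $\cal H$ denoting entropy,
\[
  \KL(M_n\|P_n)=\E\bigl[-\log P_n(x_0)\,\big|\,x_{-n:-1}\bigr]-{\cal H}(M_n).
\]
Recall Hunt's lemma: if $Y_n\to Y$ a.s.\ and $\E\sup_n|Y_n|<\infty$, then
$\E[Y_n|{\cal F}_n]\to\E[Y|{\cal F}_\infty]$ a.s.\ for increasing
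$\sigma$-algebras ${\cal F}_n$. By (\ref{eq:max}) it applies here, so both terms
on the right tend a.s.\ to ${\cal H}(M_\infty)$. By stationarity,
$\E d_{n+1}(\mu,\rho)=L_n-\E{\cal H}(M_n)\to h-h=0$.
\end{proof}

The jump bound has the right order, even among estimators that are not asked
to dominate anything.

\begin{proposition}[\boldmath Order $\eps^{-2}$ is necessary]\label{th:lower}
Let $\X=\{0,1\}$, and let $\rho$ predict every stationary ergodic measure in the
sense $(\E a)$. For each $0<\eps\le1/17$ there is a stationary ergodic $\mu$ with
\[
  \E N_\eps\bigl((P_n(1))_{n\ge0}\bigr)\ge0.3\,\lfloor1/(288\eps^2)\rfloor .
\]
\end{proposition}

\begin{proof}
Put $m=\lfloor1/(288\eps^2)\rfloor$. For $0\le j\le m$ we construct a function
$W_j:\mathbb Z\to[0,1]$ with a period $\ell_j$, where each period divides the
next. Under $\mu_j$, a phase $\varphi$ is uniform modulo $\ell_j$, and given
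$\varphi$ the letters $x_t$ are independent with means $W_j(\varphi+t)$. This
measure is stationary and ergodic. Frequencies in the past along multiples of
$\ell_j$ determine $W_j(\varphi)$, so $M_\infty(1)=W_j(\varphi)$ a.s. Once $W_j$
is defined, we can therefore choose $n_j$, larger than the earlier choices, such
that under $\mu_j$
\begin{equation}\label{eq:track}
  \Pr\bigl\{|P_{n_j}(1)-W_j(\varphi)|>\eps\bigr\}\le0.1 .
\end{equation}

Start with $W_0=\frac12$ and $\ell_0=1$. Given $W_j$ and $n_j$, take a cyclic
de Bruijn sequence of order $n_j+1$ over the alphabet $\{-1,1\}^{\ell_j}$; in it,
every word of length $n_j+1$ occurs exactly once. Read it as a sequence of signs
$\sigma(t)$, and let $\ell_{j+1}$ be its length in signs. Put
\[
  W_{j+1}(t)=W_j(t)+3\eps\,\sigma(t)\,\one_{|W_j(t)-1/2|\le1/4}.
\]
Given $\varphi\bmod\ell_j$, the signs $\sigma(\varphi+t)$ for $-n_j\le t\le0$ are
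independent and uniform. So the pair $(\varphi\bmod\ell_j,\,x_{-n_j:-1})$ has
the same law under $\mu_{j+1}$ as under $\mu_j$. By induction, (\ref{eq:track})
holds under $\mu=\mu_m$ for all $j\le m$.

Under $\mu$, the sequence $W_0(\varphi),\dots,W_m(\varphi)$ is a symmetric random
walk with step $3\eps$, stopped on leaving $[\frac14,\frac34]$. By Kolmogorov's
inequality it leaves with probability at most $144m\eps^2\le\frac12$. So for
each $1\le j\le m$ we have $|P_{n_j}(1)-P_{n_{j-1}}(1)|\ge\eps$ with probability
at least $0.5-0.2$. Sum over $j$.
\end{proof}

\section{Criteria That Are Not Preserved under Unions}\label{sec:neg}

Theorem~\ref{th:main} does not say that $\rho$ inherits $(\E a)$, $(\E d)$ or
$(d)$. We show that no measure can. One of the two classes will be the class of
i.i.d.\ measures, which Laplace's rule predicts in all three senses.

Both examples use the bias of a coin to transmit a message. Let
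$T=\prod_{k\ge1}\{1,\dots,k\}$. This is a Cantor space, so there is a continuous
injection $\theta:T\to[\frac14,\frac34]$. Let $\beta_t$ be the i.i.d.\ measure
giving probability $\theta(t)$ to the letter $1$ and $1-\theta(t)$ to the
letter $0$.

We choose numbers $n_k$ with $n_{k+1}>n_k+k$, put $I_k=\{n_k+1,\dots,n_k+k\}$,
and call the positions outside all $I_k$ \emph{free}. For fixed $k$ the sets
$\theta(\{t:t_k=j\})$ are compact and disjoint. So if $n_k$ grows fast enough,
the frequency of ones in the free positions up to $n_k$ yields an estimate
$\hat t_k\in\{1,\dots,k\}$ with
\[
  \beta_t(\hat t_k\ne t_k)\le2^{-k}\qquad\text{for all }t\in T .
\]
Let $\hat\theta_n$ be the frequency of ones in the free positions before $n$,
truncated to $[\frac14,\frac34]$, with $\hat\theta_1=\frac12$. Let $\kappa_n$ be
the KL divergence of the coin $\theta(t)$ from the coin $\hat\theta_n$. The
$\kappa_n$ are uniformly bounded and tend to $0$ a.s. None of these statements
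is affected by changing the letters at positions that are not free.

\begin{proposition}[\boldmath No union for $\E a$ and $\E d$]\label{th:mean}
For $\X=\{0,1\}$ there is a class $\C$, predictable in the sense $(\E d)$, whose
union with the i.i.d.\ measures is not predictable in the sense $(\E a)$.
\end{proposition}

\begin{proof}
A member of $\C$ is specified by a set $S$ of positive integers and by values
$\tau_k\in\{1,\dots,k\}$ for $k\in S$. Put $t_k=\tau_k$ for $k\in S$, and draw
the other $t_k$ independently and uniformly. Generate a sequence from $\beta_t$,
and for each $k\in S$ overwrite position $n_k+\tau_k$ with the letter $1$.

Consider the predictor that gives the letter $1$ probability $k/(k+1)$ at
position $n_k+\hat t_k$, and probability $\hat\theta_n$ at all other positions
$n$. By convexity, the expected KL divergence can only increase if the true
forecast is also conditioned on $t$. After this conditioning, the divergence at
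a free position is $\kappa_n$. At $n\in I_k$ it is at most $\kappa_n+1/k$, unless
$\hat t_k\ne t_k$, or $k\notin S$ and $n=n_k+t_k$. These exceptions have
probability at most $2^{-k}+1/k$, and the divergence is always at most
$\log(k+4)$. Hence $\E d_n\to0$ for every member of $\C$.

Now let $\rho$ predict every $\beta_t$ in the sense $(\E a)$. Put
$B_{k,j}=\{\rho(1|x_{<n_k+j})>\frac78\}$. For each $t$ we have
$\beta_t(B_{k,t_k})\to0$ as $k\to\infty$. We build $S$ one element at a time, in
increasing order. Suppose $m$ elements and their values have been chosen, and
consider the corresponding member of $\C$. Given $t$, its law is at most
$4^m\beta_t$. By dominated convergence, the probability of $B_{k,t_k}$ tends to
$0$. So for every large $k$ there is $\tau_k$ such that, given $t_k=\tau_k$, the
event $B_{k,\tau_k}$ has probability at most $\frac12$. Add such a $k$ to $S$,
with this value.

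The event $B_{k,\tau_k}$ depends only on the letters before position
$n_k+\tau_k$. By uniform continuity of $\theta$, its probability stays at most
$\frac34$ provided that all later elements of $S$ are large enough, and we
choose them so. In the resulting $\mu\in\C$, the letter at each position
$n=n_k+\tau_k$ with $k\in S$ is surely $1$. At these infinitely many positions,
$\E a_n(\mu,\rho)\ge\frac14\cdot\frac18$.
\end{proof}

\begin{proposition}[\boldmath No union for $d$]\label{th:kl}
For $\X=\{0,1,2\}$ there is a class $\C$, predictable in the sense $(d)$, whose
union with the i.i.d.\ measures is not predictable in the sense $(d)$.
\end{proposition}

\begin{proof}
A member of $\C$ is specified by a set $S$ and by a $t\in T$ with $t_k\to\infty$.
Generate a sequence from $\beta_t$. Then, independently for each $k\in S$,
overwrite position $n_k+1$ with the letter $2$ with probability $2^{-t_k}$.

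Predict with the coin $\hat\theta_n$, mixing in the letter $2$ with weight
$2^{-\hat t_k}$ at each position $n_k+1$. Almost surely $\hat t_k=t_k$ for all
large $k$. Then $d_n\le\kappa_n-\log(1-2^{-t_k})$ at $n=n_k+1$, and
$d_n=\kappa_n$ at the other positions. So $d_n\to0$ a.s.

Now let $\rho$ predict every $\beta_t$ in the sense $(d)$. Then
$\rho(2|x_{1:n})\to0$ $\beta_t$-a.s.\ for every $t\in T$. We build $t$ in stages.
At stage $j\ge1$, a prefix of length at least $j-1$ is already fixed. Continue
it provisionally with the constant value $j$. Choose $k_j$ beyond the prefix so
that
\[
  A_j=\bigl\{\rho(2|x_{1:n_{k_j}})>2^{-j}\exp(-4^j)\bigr\}
\]
has probability less than $2^{-j}$ under the corresponding coin. Then fix a
prefix of the provisional sequence, longer than $k_j$, such that
$\beta_t(A_j)<2^{-j}$ for all its continuations $t$. This is possible by
continuity.

The resulting $t$ satisfies $t_k\to\infty$ and $t_{k_j}=j$. Let $\mu\in\C$ be
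specified by $t$ and $S=\{k_1,k_2,\dots\}$. Then
$\mu\ge\prod_j(1-2^{-j})\,\beta_t$. By the Borel--Cantelli lemma for $\beta_t$,
with positive $\mu$-probability only finitely many $A_j$ occur. Outside $A_j$,
the letter $2$ contributes at least $2^j$ to $d_n(\mu,\rho)$ at $n=n_{k_j}+1$,
and the other letters together contribute at least $-1$. So $d_n(\mu,\rho)$ is
unbounded with positive probability.
\end{proof}

Together with Theorem~\ref{th:main}, this answers the question about unions for
all eight criteria. In the table, $+$ means that countable unions of
predictable classes are predictable, and $-$ means that a union of two need not
be.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|c|c|c|}\hline
$\E\bar d$&$\bar d$&$\E d$&$d$&$\E\bar a$&$\bar a$&$\E a$&$a$\\\hline
$+$&$+$&$-$&$-$&$+$&$+$&$-$&$+$\\\hline
\end{tabular}
\end{center}
Proposition~\ref{th:mean} also explains why part (iv) of Theorem~\ref{th:main}
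needs its own argument. There is no general rule for combining predictors that
preserves convergence in the mean, so one cannot simply include Ornstein's
estimator among the $\rho_i$.

\section{Miscellaneous}\label{sec:misc}

\paradot{General alphabets}
The jump inequality does not depend on the alphabet being finite. The next
theorem gives a quantitative form of the consistency results of
\cite{Alg92,MYG96} for a bounded function of the next observation.

\begin{theorem}[Bounded regression on the past]\label{th:general}
Let $\cal Y$ be a space with a countably generated $\sigma$-algebra, and let
$f:{\cal Y}\to[0,1]$ be measurable. There are measurable functions
$F_n:{\cal Y}^n\to[0,1]$ such that, for every two-sided stationary process with
values in $\cal Y$, the estimates $P_n=F_n(x_{-n:-1})$ satisfy
\[
  P_n\to\E[f(x_0)|x_{-1},x_{-2},\dots]\quad\text{a.s.},\qquad
  \E\osc\bigl((P_n)_{n\ge0}\bigr)\le2^{11}.
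\]
\end{theorem}

\begin{proof}
A forecast is now a number $p\in[0,1]$. A stake $s$ multiplies the capital by
$1+s(y-p)$, where $y$ is the value of $f$ at the next observation. One trader, of
weight $\frac12$, uses the stakes of Lemma~\ref{th:jump} as in (T4). The others
are indexed by the simple functions $g$ of finitely many most recent
observations, with rational values in $[0,1]$, built from rectangles in a fixed
countable generating algebra. Trader $g$ stakes $(g-p)/2$, or $0$ while the word
is too short. These traders have positive weights with total $\frac12$.

At a word $x$, let $R(p)$ be the sum of the stakes, weighted by $v_jK_j(x)$. It
is continuous in $p$. Take as the forecast the least $p\in[0,1]$ with $R(p)\le0$,
or $p=1$ if there is none. This choice is measurable in $x$, and
$R(p)(y-p)\le0$ for all $y\in[0,1]$. By induction $\sum_jv_jK_j\le1$, so
(\ref{eq:cap}) holds.

As before, (\ref{eq:count}) and Lemma~\ref{th:jump} give
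$\E\osc\le2^{10}(1+\log2)\le2^{11}$. So $P_n$ converges a.s.\ to a function $P$ of
the past. Let $M$ be the conditional expectation in the statement. For trader
$g$, bound $\frac1N\E\log K(x_{1:N})$ below by (\ref{eq:log}) and above by
(\ref{eq:cap}). Stationarity and bounded convergence give, as $N\to\infty$,
\[
  \tfrac12\E\bigl[(g-P)(M-P)\bigr]-\tfrac14\E\bigl[(g-P)^2\bigr]\le0 .
\]
Let $g$ tend to $M$ in $L^2$. We obtain $\E[(M-P)^2]\le0$, so $P=M$ a.s.
\end{proof}

\paradot{Computability}
Exact fixed points are not needed. Suppose that the conditional probabilities of
the $\rho_i$, the weights $w_i$ and the number $\delta$ are uniformly computable,
and choose the remaining weights computably. Given $\eta>0$, choose a computable
sequence of rationals $\eta_n>0$ with $\prod_n(1+\eta_n)\le1+\eta$. In
Lemma~\ref{th:market}, divide $F$ by the total capital. At a word of length $n$,
search for a positive rational $p\in\cal P$ with $F(p)(c)<(1+\eta_n)p(c)$ for all
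$c$. The search ends, since this condition holds near a fixed point. The total
capital then never exceeds $1+\eta$. The proofs of (i)--(iv) used only upper
bounds on the capitals. So they hold for this computable $\rho$, with $C$
replaced by $C+2^{10}\eta$, and $\rho\ge\sum_iw_i\rho_i/(1+\eta)$.

\section{Outlook and Conclusion}

The failures of summation found in \cite{RH06} do not force a choice between
dominance and consistency. One extra summand of small weight restores
prediction in absolute distance and in the average senses. It also makes the sum
consistent for all stationary measures, with a jump bound of optimal order. For
the remaining three criteria the obstacle lies in the classes themselves.

Our results concern a modification of $\xi$. They do not decide the conjectures
of \cite{RH06} about $\xi$ itself, and the measure of Corollary~\ref{th:both} is
not lower semicomputable. Two further questions arise. Can an estimator
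satisfying (iv) be a stationary measure, that is, a Bayesian integral over
ergodic measures? And if dominance is not required, can the number of jumps be
given distribution-free exponential tails, as the upcrossings of ergodic
averages have \cite{KW99}?

\end{document}
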